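\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HT}{\mathcal{H}_T}
\newcommand{\ub}{\overline{u}}
\newcommand{\Xad}{X_{\mathrm{ad}}}
\newcommand{\Xadh}{X_{\mathrm{ad},h}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{State-based parabolic optimal control on unstructured
space-time meshes: local error estimates, and linear complexity
for $\varrho \lesssim h_{\min}^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a distributed tracking problem for the heat equation in a
Lipschitz polytope. The cost is the norm of the state in
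$H^{1,1/2}_{0;0,}(Q)$, realized by the modified Hilbert transformation.
For tensor-product meshes which are uniform in time, L\"oscher, Reichelt
and Steinbach obtained a second order error estimate and a solver of
almost linear complexity. We admit any conforming simplicial space-time
mesh of $N$ elements which is shape regular in the isotropic or in the
parabolic scaling, with arbitrary local refinement. On such a mesh we
approximate the nonlocal bilinear form to any fixed relative accuracy in
the anisotropic norm, and with first order consistency in the maximal
mesh size $h$. Given mesh-independent reference matrices, the
approximation is set up and applied in $\mathcal{O}(N)$ operations.
We also prove an error bound in terms of the local mesh sizes, for all
targets in $L^2(Q)$, all regularization parameters $\varrho$, and
constant bounds on the state. If $\varrho \lesssim h_{\min}^2$, the
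Galerkin solution is computed up to any fixed fraction of this bound in
$\mathcal{O}(N)$ operations. For the unconstrained problem in a convex
domain, with parabolic scaling and $\varrho \gtrsim h^2$, the bound is
equivalent to the true tracking error for every target.
\end{abstract}

\section{Introduction}
A tracking problem for the heat equation asks for a source whose state is
close to a given target $\ub$, at a cost which is weighted by a parameter
$\varrho>0$. If the heat operator is an isomorphism between the state
space and the control space, the cost can be measured by a norm of the
state, and the control drops out of the problem. L\"oscher, Reichelt and
Steinbach \cite{LRS} follow this route in the cylinder
$Q=\Omega\times(0,T)$, $\Omega\subset\mathbb{R}^n$, with the norm
\begin{equation}\label{norm}
  \|u\|_D^2=\langle\partial_tu,\HT u\rangle_Q+\|\nabla_xu\|^2_{L^2(Q)}
\end{equation}
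of the anisotropic Sobolev space $H^{1,1/2}_{0;0,}(Q)$. Here $\HT$ is the
modified Hilbert transformation of Steinbach and Zank \cite{SZ20}. For
targets in this space which also belong to $H^{2,1}(Q)$, their Theorem~3.4
states that the finite element solution satisfies
\begin{equation}\label{old}
  \|u_{\varrho,h}-\ub\|_{L^2(Q)}\le c\,h_x^2\,\|\ub\|_{H^{2,1}(Q)}
  \quad\text{if } h_t\simeq h_x^2,\ \varrho=h_x^2 .
\end{equation}
Their Corollary~3.6 is the counterpart for $h_t\simeq h_x$ and
$\ub\in H^2(Q)$. The mesh is the product of a quasi-uniform spatial mesh
and a uniform temporal mesh. The fast sine transform then diagonalizes
the temporal matrices, which leads to a solver with
$\mathcal{O}(N\log N)$ operations for $N$ elements. State constraints
are treated on the same meshes in \cite{LRS2}.

Product meshes cannot follow a discontinuity of the target which moves in
time. As pointed out in \cite[Section~1]{LRS}, the obstacle to more general
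meshes is the lack of an efficient evaluation of $\HT$. Indeed, two
elements interact through the overlap of their spatial projections,
however far apart they are in time, and this overlap does not depend
smoothly on their positions. The available realizations use a separate
temporal mesh. These include hierarchical matrices \cite{SZ21}, series
expansions \cite{Zank}, direct solvers \cite{LZ}, and the wavelet
compression of \cite{HSZ}, which reduces the temporal matrices to linearly
many entries. The recent error analysis in \cite{LR} also concerns product
spaces. The closest work on non-product meshes is by Diening, Stevenson
and Storn \cite{DSS}. They record the same obstacle in their Section~3,
and circumvent it on locally refined, parabolically scaled prisms by a
multilevel preconditioner. This provides an equivalent norm, but not an
approximation of the given one. Unstructured simplicial meshes are
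considered in \cite{LSY} for a different regularization, whose evaluation
requires the solution of an auxiliary problem.

In this paper we remove the product structure, the quasi-uniformity, and
the logarithm. We consider conforming meshes whose elements $K$ are shape
regular with spatial size $h_K$ and temporal size $h_K^\gamma$, where
$\gamma\in\{1,2\}$. The main step is Theorem~\ref{thm:eval}. It provides
a symmetric approximation of $\langle\partial_tu_h,\HT v_h\rangle_Q$
which has any fixed relative accuracy with respect to \eqref{norm}, is
first order consistent in $\max_Kh_K$, and is set up and applied in
$\mathcal{O}(N)$ operations. To our knowledge, no such method was known
for unstructured meshes. As a consequence we obtain the following
extension of \eqref{old}, see Theorem~\ref{thm:main}. Let
$\varrho\lesssim\min_Kh_K^2$, and let the state be subject to constant
bounds, which may be infinite. For $\gamma=2$ and a target as in
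\eqref{old} which respects the bounds, $\mathcal{O}(N)$ operations
produce a feasible state $u_h^*$ with
\[
  \|u_h^*-\ub\|_{L^2(Q)}^2\le c\sum_Kh_K^4\,
  \Big[\|\nabla_x^2\ub\|^2_{L^2(K)}+\|\partial_t\ub\|^2_{L^2(K)}\Big].
\]
There is a corresponding bound for both scalings and every
$\ub\in L^2(Q)$. Moreover, the distance of $u_h^*$ to the exact Galerkin
solution is at most a prescribed fraction $\eta$ of that bound. The
constant in the operation count is polynomial in $1/\eta$. The element
load vectors and some mesh-independent reference matrices are regarded as
given.

Several ingredients are classical. We separate temporal scales by
Calder\'on's formula \cite{Calderon}, and we evaluate each scale from local
moments, as in the fast multipole and wavelet methods \cite{GR,BCR}, see
\cite{Tausch} for parabolic boxes. An auxiliary tree of boxes for an
unstructured mesh is used in \cite{GWX}. Raising the accuracy on coarse
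levels to obtain consistency at linear cost goes back to variable order
methods \cite{Sauter}. The additional observation here is that temporal
scale $r$ needs to be resolved in space only down to a fixed fraction of
$r^{1/2}$, since the term $\|\nabla_xu\|$ in \eqref{norm} controls the
rest. This makes up for the missing spatial smoothness of the kernel.
The error estimate itself rests on a comparison argument of the kind used
in \cite{LSY}; for local estimates in the elliptic case see \cite{LLSYa}.
Iteration counts are usually kept bounded by nested iteration
\cite{LLSYb}, while we start from a local projection of the target.

Section~\ref{sec:problem} recalls the state-based formulation, and
Section~\ref{sec:error} contains the error estimates. The approximation
of the nonlocal form is constructed and analyzed in
Section~\ref{sec:eval}, and it is used for the solver in
Section~\ref{sec:solver}. In Section~\ref{sec:example} we show that local
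refinement improves the convergence rate for piecewise smooth
discontinuous targets.

\section{The state-based optimal control problem}\label{sec:problem}
Let $\Omega\subset\mathbb{R}^n$, $n\ge1$, be a bounded, connected
Lipschitz polytope, and put $\Sigma=\partial\Omega\times(0,T)$,
$\Sigma_0=\Omega\times\{0\}$. We write $\langle\cdot,\cdot\rangle_G$ and
$\|\cdot\|_G$ for the inner product and the norm of $L^2(G)$, and we omit
the index for $G=Q$. With $\mu_j=(\pi/2+j\pi)/T$, $j\ge0$, define two
operators acting in time by
\[
  \HT\sin(\mu_jt)=\cos(\mu_jt),\qquad
  \Lambda\sin(\mu_jt)=\mu_j\sin(\mu_jt).
\]
The operator $\Lambda$ is positive and self-adjoint in $L^2(Q)$. Its
domain consists of all $v\in H^1(0,T;L^2(\Omega))$ with $v(\cdot,0)=0$,
and $\|\Lambda v\|=\|\partial_tv\|$. The state space is
\[
  X=H^{1,1/2}_{0;0,}(Q)=L^2(0,T;H^1_0(\Omega))\cap\dom\Lambda^{1/2},
\]
and the nonlocal part of \eqref{norm} is
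\[
  a(u,v):=\langle\partial_tu,\HT v\rangle_Q
  =\langle\Lambda^{1/2}u,\Lambda^{1/2}v\rangle .
\]
Thus \eqref{norm} is the energy norm of $D=\Lambda-\Delta_x$.

The heat operator $B=\partial_t-\Delta_x$ maps $X$ isomorphically onto
$[H^{1,1/2}_{0;,0}(Q)]^*$, see \cite[Theorem~3.2]{SZ20}. Following
\cite{LRS}, the cost of a control $z=Bu$ is measured by $\|u\|_D$. For
constants $-\infty\le u_-\le0\le u_+\le\infty$ and $\ub\in L^2(Q)$ we
therefore minimize
\[
  \frac12\,\|u-\ub\|^2+\frac12\,\varrho\,\|u\|_D^2
  \quad\text{over}\quad
  \Xad=\{u\in X:u_-\le u\le u_+\}.
\]
The choice $u_\pm=\pm\infty$ gives the unconstrained problem. With
\[
  k(u,v)=\langle u,v\rangle
  +\varrho\,\big[a(u,v)+\langle\nabla_xu,\nabla_xv\rangle\big],
  \qquad \|v\|_\varrho^2=k(v,v),
\]
the optimal state $u_\varrho\in\Xad$ is the unique solution of
\begin{equation}\label{VI}
  k(u_\varrho,v-u_\varrho)\ge\langle\ub,v-u_\varrho\rangle
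  \quad\text{for all }v\in\Xad .
\end{equation}

We treat the isotropic scaling $\gamma=1$ and the parabolic scaling
$\gamma=2$ together. To this end let
\begin{align*}
  Z&=X\cap H^2(Q), & |w|_G^2&=\|\nabla_{x,t}^2w\|_G^2
  &&\text{if }\gamma=1,\\
  Z&=X\cap H^{2,1}(Q), & |w|_G^2&=\|\nabla_x^2w\|_G^2+\|\partial_tw\|_G^2
  &&\text{if }\gamma=2 .
\end{align*}
Functions $w\in Z$ belong to $H^1(Q)$, vanish on $\Sigma\cup\Sigma_0$,
and satisfy
\begin{equation}\label{mixed}
  \|\partial_tw\|+\|\Delta_xw\|+\|\Lambda^{1/2}\nabla_xw\|\le c\,|w|_Q .
\end{equation}
For $\gamma=1$ the first term is bounded by Friedrichs' inequality for
$\partial_tw\in L^2(0,T;H^1_0(\Omega))$. The last term is bounded in both
cases by the identity
$\|\Lambda^{1/2}\nabla_xw\|^2=\langle\Lambda w,-\Delta_xw\rangle$.

\section{Error estimates on unstructured meshes}\label{sec:error}
Throughout the paper, $\mathcal{T}_h$ is a conforming decomposition of
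$\overline{Q}$ into $N$ closed simplices. In order to include the setting
of \cite{LRS}, it may instead consist of prisms, that is, of products of a
spatial simplex and a time interval. We assume that there are
$\kappa\ge1$ and numbers $0<h_K\le\kappa$ with the following properties.
\begin{itemize}
\item[(M1)] The image of $K$ under $(x,t)\mapsto(x/h_K,t/h_K^\gamma)$ has
  diameter at most $\kappa$ and contains a ball of radius $1/\kappa$.
\item[(M2)] If $K$ and $K'$ touch, i.e., $K\cap K'\ne\emptyset$, then
  $h_K\le\kappa\,h_{K'}$.
\end{itemize}
No relation between $h=\max_Kh_K$ and $h_{\min}=\min_Kh_K$ is required.
Unless stated otherwise, constants $c$ depend only on $\Omega$, $T$,
$\kappa$, and a function $\psi$ which is fixed in Section~\ref{sec:eval}.
The union $\omega_K$ of all elements touching $K$ contains a bounded
number of elements.

The space $X_h\subset X$ consists of the continuous functions which vanish
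on $\Sigma\cup\Sigma_0$ and are affine on each simplex, or affine in $x$
and in $t$ separately on each prism. For $v_h\in X_h$, (M1) gives the
inverse inequality
\begin{equation}\label{inverse}
  h_K\|\nabla_xv_h\|_K+h_K^\gamma\|\partial_tv_h\|_K\le c\,\|v_h\|_K .
\end{equation}
A function $v_h\in X_h$ belongs to $\Xadh=\Xad\cap X_h$ if and only if its
nodal values lie in $[u_-,u_+]$. The Galerkin solution
$u_{\varrho,h}\in\Xadh$ is defined by
\begin{equation}\label{VIh}
  k(u_{\varrho,h},v_h-u_{\varrho,h})\ge\langle\ub,v_h-u_{\varrho,h}\rangle
  \quad\text{for all }v_h\in\Xadh .
\end{equation}
Distances are measured in the metric
$d((x,t),(x',t'))=\max\{|x-x'|,|t-t'|^{1/\gamma}\}$.

\begin{lemma}\label{lem:geometry}
There is $c_0>0$ such that $d(K,K')\le c_0h_K$ implies that $K$ and $K'$
touch. Moreover, $h_{K'}\le c\,(h_K+d(K,K'))$ for any two elements.
\end{lemma}

\begin{proof}
Let $\varphi_z$ be the nodal basis function of a node $z$ of $K$, where
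boundary nodes are included. Then $|\nabla_x\varphi_z|\le c/h_K$ and
$|\partial_t\varphi_z|\le c/h_K^\gamma$. Since $\Omega$ is Lipschitz, any
$x,x'\in\Omega$ are joined in $\Omega$ by a path of length at most
$c\,|x-x'|$. Hence
\begin{equation}\label{lipschitz}
  |\varphi_z(y)-\varphi_z(y')|\le c\,d(y,y')/h_K
  \quad\text{for }y,y'\in\overline Q,\ d(y,y')\le h_K .
\end{equation}
The sum of the $\varphi_z$ over the nodes of $K$ is one on $K$, and zero
on every element disjoint from $K$. This proves the first assertion.
Exchanging $K$ and $K'$, we see that either $h_{K'}<d(K,K')/c_0$, or (M2)
applies.
\end{proof}

The next lemma uses averages over symmetric neighborhoods in order to
preserve the bounds, as in \cite{CN}.

\begin{lemma}\label{lem:interpolation}
There is a linear operator $I_h:Z\to X_h$ which maps $Z\cap\Xad$ into
$\Xadh$, such that $w_h=I_hw$ satisfies, for all elements $K$,
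\begin{equation}\label{interpolation}
  \|w-w_h\|_K+h_K\|\nabla_x(w-w_h)\|_K+h_K^\gamma\|\partial_t(w-w_h)\|_K
  \le c\,h_K^2\,|w|_{\omega_K}.
\end{equation}
\end{lemma}

\begin{proof}
Let $z=(x_z,t_z)$ be a node outside $\overline{\Sigma\cup\Sigma_0}$, and
let $h_z$ be the smallest $h_K$ with $z\in K$. Since $\varphi_z$ vanishes
on $\Sigma\cup\Sigma_0$, \eqref{lipschitz} provides $c_1>0$ such that, for
the ball $B_z$ with center $x_z$ and radius $c_1h_z$, the cylinder
$B_z\times(t_z-(c_1h_z)^\gamma,t_z)$ lies in the support of $\varphi_z$.
We define $w_h(z)$ as the mean value of $w(\cdot,t_z)$ over $B_z$. At the
other nodes we put $w_h(z)=0$. This preserves the bounds $u_\pm$.

The estimate \eqref{interpolation} is invariant under the scaling in (M1),
so we may assume $h_K=1$. Let $G\subset\omega_K$ be an element, or a ball
of radius comparable to one. Then there is an affine function $q_G$ with
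\begin{equation}\label{BH}
  \|w-q_G\|_{H^1(G)}\le c\,|w|_G .
\end{equation}
For $\gamma=1$ this is the Bramble--Hilbert lemma. For $\gamma=2$ we use
the inequality of Ne\v{c}as,
\[
  \inf_{\alpha\in\mathbb{R}}\|f-\alpha\|_G
  \le c\,\|\nabla_{x,t}f\|_{H^{-1}(G)}\quad\text{for }f\in L^2(G),
\]
which holds in bounded connected Lipschitz domains
\cite[Chapter~I, \S2]{GiRa}. Its constant is uniform here, since $G$ is an
affine image of bounded distortion of a reference domain. For
$f=\partial_{x_i}w$ we have $\partial_tf=\partial_{x_i}(\partial_tw)$, so
the right-hand side is at most $c\,|w|_G$. Hence $\nabla_{x,t}w$ differs
from a constant vector by at most $c\,|w|_G$ in $L^2(G)$, and
Poincar\'e's inequality gives \eqref{BH}.

If two elements $K',K''\subset\omega_K$ share a facet, their union
contains a ball of radius comparable to one around the barycenter of this
facet. Applying \eqref{BH} to this ball, to $K'$, and to $K''$, we bound
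the coefficients of $q_{K'}-q_{K''}$, with the origin placed in $K$, by
$c\,|w|_{K'\cup K''}$. As $Q$ is Lipschitz, the elements containing a
given node are connected through common facets. With $q=q_K$ we conclude
$\|w-q\|_{H^1(\omega_K)}\le c\,|w|_{\omega_K}$.

Now let $z$ be a node of $K$. If $z\notin\overline{\Sigma\cup\Sigma_0}$,
then $q(z)$ is the mean value of $q(\cdot,t_z)$ over $B_z$. Otherwise $z$
belongs to a boundary facet on which $w=0$. In both cases the trace
inequality gives $|w_h(z)-q(z)|\le c\,|w|_{\omega_K}$. Thus
$\|w_h-q\|_{H^1(K)}\le c\,|w|_{\omega_K}$, and \eqref{interpolation}
follows.
\end{proof}

We measure the regularity of the target relative to the mesh by
\begin{equation}\label{E}
  E(\ub)=\inf_{w\in Z\cap\Xad}\Big[\|\ub-w\|+|w|_{h,\varrho}\Big],\qquad
  |w|_{h,\varrho}^2=\sum_K(h_K^2+\varrho)^2\,|w|_K^2 .
\end{equation}
From \eqref{interpolation} we have $\|\partial_t(w-w_h)\|\le c\,|w|_Q$.
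Together with $a(v,v)\le\|\partial_tv\|\,\|v\|$ and
$\varrho\,|w|_Q\le|w|_{h,\varrho}$, \eqref{interpolation} then yields
\begin{equation}\label{global}
  \|w-w_h\|\le c\,h^2|w|_Q,\qquad
  \|w-w_h\|_D\le c\,h\,|w|_Q,\qquad
  \|w-w_h\|_\varrho\le c\,|w|_{h,\varrho}.
\end{equation}

\begin{theorem}\label{thm:error}
Assume {\rm(M1)} and {\rm(M2)}. For all $\varrho>0$ and $\ub\in L^2(Q)$,
\begin{equation}\label{upper}
  \|u_{\varrho,h}-\ub\|+\|u_\varrho-u_{\varrho,h}\|_\varrho\le c\,E(\ub).
\end{equation}
If $\gamma=2$, $\Omega$ is convex, and $u_\pm=\pm\infty$, then conversely
\begin{equation}\label{lower}
  E(\ub)\le c\,(1+h^2/\varrho)\,\|u_{\varrho,h}-\ub\| .
\end{equation}
\end{theorem}

\begin{proof}
Let $w\in Z\cap\Xad$ and $E_w=\|\ub-w\|+|w|_{h,\varrho}$. By
\eqref{mixed},
\[
  \langle\ub,v\rangle-k(w,v)=\langle\ub-w-\varrho Dw,v\rangle
  \le c\,E_w\|v\|\quad\text{for all }v\in X .
\]
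Testing \eqref{VI} with $w$ gives $\|u_\varrho-w\|_\varrho\le c\,E_w$.
Testing \eqref{VIh} with $w_h$ gives, for $v=u_{\varrho,h}-w_h$,
\[
  \|v\|_\varrho^2\le\langle\ub,v\rangle-k(w,v)+k(w-w_h,v)
  \le c\,E_w\|v\|_\varrho ,
\]
where we used \eqref{global}. Hence
\begin{equation}\label{supercl}
  \|u_{\varrho,h}-w_h\|_\varrho\le c\,E_w ,
\end{equation}
and \eqref{upper} follows by the triangle inequality and \eqref{global}.

For the converse, let $g\in L^2(Q)$. Expansion in the eigenfunctions of
$\Lambda$ and $-\Delta_x$ shows
$\|\Lambda D^{-1}g\|^2+\|\Delta_xD^{-1}g\|^2\le\|g\|^2$. By the $H^2$
regularity of the Dirichlet Laplacian in convex domains \cite{Grisvard},
we get $D^{-1}g\in Z$ and $|D^{-1}g|_Q\le c\,\|g\|$. Now put
$f=\ub-u_{\varrho,h}$ and $w=\varrho^{-1}D^{-1}f$. Without constraints,
\eqref{VIh} says that $u_{\varrho,h}$ is the $D$-orthogonal projection of
$w$ onto $X_h$. The Aubin--Nitsche argument and \eqref{global} give
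$\|w-u_{\varrho,h}\|\le c\,h^2|w|_Q$. Therefore
\[
  E(\ub)\le\|f\|+c\,(h^2+\varrho)\,|w|_Q\le c\,(1+h^2/\varrho)\,\|f\| .
  \qedhere
\]
\end{proof}

\begin{remark}
If $\ub\in Z\cap\Xad$, we may take $w=\ub$ in \eqref{E}. For product
meshes and $\varrho=h^2$ this recovers \eqref{old} and its isotropic
counterpart. Note that $E(\ub)$ is at least the $L^2$ distance of $\ub$
from $\Xad$. With constraints, our bounds are thus of interest for targets
which satisfy the constraints, at least approximately.
\end{remark}

\section{Evaluation of the nonlocal form}\label{sec:eval}
Fix an even function $\psi\in C_0^\infty(-1,1)$ with mean value zero. Its
cosine transform $\widehat\psi(\xi)=\int\psi(\sigma)\cos(\xi\sigma)\,d\sigma$
is $\mathcal{O}(\xi^2)$ at the origin and decays rapidly. We normalize
$\psi$ by $\int_0^\infty\widehat\psi(\xi)^2\xi^{-2}d\xi=1$, and we put
$W_r=\widehat\psi(r\Lambda)$ for $r>0$. If $v$ is extended in time, oddly
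about $0$ and evenly about $T$, then
\begin{equation}\label{convolution}
  (W_rv)(x,t)=\int_{-1}^1\psi(\sigma)\,v(x,t-r\sigma)\,d\sigma ,
\end{equation}
as is checked for $v=\sin(\mu_jt)$. For a family $F=(F_r)_{r>0}$ in
$L^2(Q)$ we write
$[F]_\theta^2=\int_0^\infty\|F_r\|^2\,r^{-1-2\theta}dr$. The substitution
$\xi=r\mu_j$ in the sine expansion gives
\begin{equation}\label{calderon}
  a(u,v)=\int_0^\infty\langle W_ru,W_rv\rangle\,\frac{dr}{r^2},\qquad
  [Wv]_\theta\le c\,\|\Lambda^\theta v\|
  \quad\text{for }\theta\in\{0,\tfrac12,1\}.
\end{equation}

Next we introduce a hierarchy of cells which does not depend on the mesh.
Choose a cube of side $H_0\ge\kappa$ containing $\Omega$, and let
\[
  H_\ell=2^{-\ell}H_0,\qquad\tau_\ell=2^{-\gamma\ell}T,\qquad
  J_0=(\tau_1,\infty),\qquad J_\ell=(\tau_{\ell+1},\tau_\ell]
  \quad\text{for }\ell\ge1 .
\]
A \emph{cell} of level $\ell\ge0$ is a set $C=R\times I$, where $R$ is a
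nonempty intersection of $\Omega$ with an open dyadic subcube of side
$H_\ell$, and $I$ is one of the $2^{\gamma\ell}$ subintervals of the
uniform partition of $(0,T)$. The cells form a tree. Let $I^*$ be the
union of $I$ and its at most two neighbors, and $C^*=R\times I^*$. We say
that $C$ \emph{meets} $K$ if $C\cap K$ has positive measure. Then
$a=\sum_Cb_C$, where
\[
  b_C(u,v)=\int_{J_\ell}\langle W_ru,W_rv\rangle_C\,\frac{dr}{r^2}
  \quad\text{for $C$ of level $\ell$}.
\]
By \eqref{convolution}, $b_C$ depends only on the restrictions of $u$ and
$v$ to $C^*$. We will frequently use that
\begin{equation}\label{scales}
  \int_{J_\ell}\frac{dr}{r^2}\le c\,\tau_\ell^{-1},\qquad
  H_\ell^2\le c\,\tau_\ell,\qquad
  \tau_\ell\le4r\quad\text{for }r\in J_\ell .
\end{equation}

Let $P_m$ be the $L^2$ projection in time onto the piecewise polynomials
of degree at most $7$ on the intervals of level $m$. Let $S_m$ be the
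$L^2$ projection in space onto the functions which are constant on the
sets $R$ of level $m$. Let $L\ge0$ be the level with $h\le H_L<2h$, and
let $s\ge1$ be an integer which will control the accuracy. On level $\ell$
we use the projection
\[
  \Pi_\ell=P_{\ell_t}S_{\ell_x},\qquad
  \ell_t=\ell+s+\big\lceil(L-\ell)_+/4\big\rceil,\qquad
  \ell_x=\max\{\ell,L\}+s .
\]
A cell of level $\ell$ is called \emph{active} if it meets an element with
$h_K\le2^sH_\ell$. Parents of active cells are active, and so are all
cells of level at most $L+s$. The approximation of $a$ is now defined by
\begin{equation}\label{ah}
  a_h(u,v)=\sum_{C\text{ active}}b_C(\Pi_\ell u,\Pi_\ell v),
\end{equation}
where $\ell$ is the level of $C$. We denote the corresponding sum over all
cells by $a_\infty$, and the sum over the inactive cells by
$e=a_\infty-a_h$. All three forms are symmetric and positive
semi-definite.

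\begin{lemma}\label{lem:local}
Let $r\in J_\ell$ and $\Pi\in\{\Id,\Pi_\ell\}$. For $v\in\dom\Lambda$ and
every cell $C$ of level $\ell\ge1$,
\begin{equation}\label{local1}
  \|W_r\Pi v\|_C\le c\,\tau_\ell\,\|\partial_tv\|_{C^*}.
\end{equation}
For $w\in Z$ and all $\ell\ge0$,
\begin{equation}\label{local2}
  \|W_r\Pi w\|\le c\,\tau_\ell^{1/2}H_\ell\,|w|_Q .
\end{equation}
\end{lemma}

\begin{proof}
Let $C=R\times I$ have level $\ell\ge1$. Let $q$ be affine in $t$, with
$q(\cdot,0)=0$ if $I$ is the first interval, and with $\partial_tq=0$ if
$I$ is the last one. Then $\Pi q$ has the same properties, and its
extension is affine in $t$ on the range used by \eqref{convolution} for
$t\in I$. As $\psi$ is even with mean value zero, $W_r\Pi q=0$ on $C$.
Since $\Pi_\ell$ acts as an orthogonal projection on each cell of level
$\ell$, we obtain $\|W_r\Pi v\|_C\le c\,\|v-q\|_{C^*}$. The choice
$q=v(\cdot,t_I)$, with the left end point $t_I$ of $I$, gives
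\eqref{local1}.

For $\gamma=2$, \eqref{local2} follows by summation. For $\gamma=1$ we
take $q=w(\cdot,t_I)+(t-t_I)\,\partial_tw(\cdot,t_I)$ unless $I$ is the
last interval, and we get the bound
$c\,\tau_\ell^2\|\partial_t^2w\|_{C^*}$. On the last interval we combine
\eqref{local1} with
\[
  \|\partial_tw\|_{\Omega\times I^*}
  \le c\,\tau_\ell^{1/2}\big(\|\partial_tw\|+\|\partial_t^2w\|\big)
  \le c\,\tau_\ell^{1/2}|w|_Q .
\]
Finally, for $\ell=0$ the estimate \eqref{local2} follows from
$\|w\|\le c\,|w|_Q$.
\end{proof}

\begin{lemma}\label{lem:projection}
For $u,v\in X$ and $w\in Z$ we have
\begin{align}
  |(a-a_\infty)(u,v)|&\le c\,2^{-s}\,\|u\|_D\|v\|_D,\label{p1}\\
  |(a-a_\infty)(w,v)|&\le c\,2^{-s}\,|w|_Q\,\|v\|,\label{p2}\\
  |(a-a_\infty)(w,v)|&\le c\,2^{-s}\,h\,|w|_Q\,\|v\|_D .\label{p3}
\end{align}
\end{lemma}

\begin{proof}
For $r\in J_\ell$ put $S=S_{\ell_x}$, $F_r=(\Id-S)W_r$, and
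$G_r=W_r(\Id-P_{\ell_t})$. The orthogonal projection $S$ commutes with
$W_r$ and $P_{\ell_t}$, and $W_r\Pi_\ell=S(W_r-G_r)$. Hence
\begin{equation}\label{splitting}
  (a-a_\infty)(u,v)=\int_0^\infty\Big[\langle F_ru,W_rv\rangle
  +\langle SG_ru,W_rv\rangle+\langle S(W_r-G_r)u,G_rv\rangle\Big]
  \frac{dr}{r^2}.
\end{equation}

\emph{Spatial error.} We extend $W_ru$ by zero outside $\Omega$ and apply
Poincar\'e's inequality on the full dyadic cubes. With \eqref{scales} this
gives
\[
  \|F_ru\|\le c\,H_{\ell_x}\|W_r\nabla_xu\|
  \le c\,2^{-s}\min\{r^{1/2},h\}\,\|W_r\nabla_xu\| .
\]
By \eqref{calderon} and \eqref{mixed} we conclude
\begin{equation}\label{F}
  [Fu]_{1/2}\le c\,2^{-s}\|\nabla_xu\|,\qquad
  [Fw]_1\le c\,2^{-s}|w|_Q,\qquad
  [Fw]_{1/2}\le c\,2^{-s}h\,|w|_Q .
\end{equation}

\emph{Temporal error.} As $W_r$ and $P_m$ are self-adjoint in $L^2(Q)$,
their operator norms satisfy
\begin{equation}\label{smoothing}
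  \|W_r(\Id-P_m)\|=\|(\Id-P_m)W_r\|
  \le c\,\tau_m^8\,\sup_j\mu_j^8\,|\widehat\psi(r\mu_j)|
  \le c\,(\tau_m/r)^8 .
\end{equation}
For $r\in J_\ell$ and $m\ge\ell+s$ this is at most $c\,2^{-s}\tau_m/r$.
Let $d_m=\|(P_{m+1}-P_m)v\|$. Since
$\Id-P_{\ell_t}=\sum_{m\ge\ell_t}(\Id-P_m)(P_{m+1}-P_m)$, we obtain
$\|G_rv\|\le c\,2^{-s}r^{-1}\sum_{m\ge\ell}\tau_md_m$. For
$\theta\in\{0,1\}$, integration in $r$ and Young's inequality for
sequences yield
\[
  [Gv]_\theta^2\le c\,4^{-s}\sum_{\ell\ge0}\Big(\sum_{m\ge\ell}
  (\tau_m/\tau_\ell)^{1+\theta}\,\tau_m^{-\theta}d_m\Big)^2
  \le c\,4^{-s}\sum_{m\ge0}\tau_m^{-2\theta}d_m^2 .
\]
For $\theta=0$ the last sum is at most $\|v\|^2$, by orthogonality. For
$\theta=1$ and $v\in\dom\Lambda$, let $v_j$ be the piecewise affine
interpolant of $v$ in time on level $j$, and
$g_j=\|\partial_t(v_{j+1}-v_j)\|$. Since $\partial_tv_j$ is the $L^2$
projection of $\partial_tv$ onto piecewise constants in time, we have
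$\sum_jg_j^2\le\|\partial_tv\|^2$. Moreover,
$d_m\le\|v-v_m\|\le\sum_{j\ge m}\tau_jg_j$. Young's inequality now gives
$\sum_m\tau_m^{-2}d_m^2\le c\,\|\Lambda v\|^2$. By interpolation between
these two cases,
\begin{equation}\label{G}
  [Gv]_\theta\le c\,2^{-s}\|\Lambda^\theta v\|
  \quad\text{for }\theta\in\{0,\tfrac12,1\}.
\end{equation}

For any two families, the Cauchy--Schwarz inequality gives
$\int_0^\infty|\langle U_r,V_r\rangle|\,r^{-2}dr\le[U]_\theta[V]_{1-\theta}$.
We apply this to \eqref{splitting}, and insert \eqref{calderon},
\eqref{F}, and \eqref{G}. The choice $\theta=1/2$ gives \eqref{p1}, and
$\theta=1$ gives \eqref{p2}.

\emph{Proof of \eqref{p3}.} The first term in \eqref{splitting} is covered
by the last estimate in \eqref{F}. For $r\in J_\ell$, \eqref{smoothing}
shows that $\|G_r\|\le c\,\epsilon_\ell$ with
$\epsilon_\ell=2^{-s}4^{-(L-\ell)_+}$. Moreover, $G_r$ annihilates all
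functions which are piecewise affine in time on level $\ell$. The
approximation properties of these functions imply
\[
  \|G_rw\|\le c\,\epsilon_\ell H_\ell^2\,|w|_Q,\qquad
  \|G_rv\|\le c\,\epsilon_\ell\,\tau_\ell^{1/2}\,\|v\|_D .
\]
We also have $\|W_rv\|\le c\,\tau_\ell^{1/2}\|v\|_D$, because
$|\widehat\psi(\xi)|\le c\min\{\xi^{1/2},1\}$. Together with
\eqref{local2} and \eqref{scales}, the last two terms in
\eqref{splitting} are therefore bounded by
\[
  c\sum_{\ell\ge0}\epsilon_\ell H_\ell\,|w|_Q\|v\|_D
  \le c\,2^{-s}H_L\,|w|_Q\|v\|_D . \qedhere
\]
\end{proof}

If an inactive cell $C$ of level $\ell$ meets $K$, then
$H_\ell<2^{-s}h_K$. Both $C^*$ and the parent of $C$ have diameter at most
$c\,H_\ell$ in the metric $d$. By Lemma~\ref{lem:geometry} there is thus a
constant $s_0$ such that, for $s\ge s_0$,
\begin{equation}\label{inside}
  \text{every element meeting $C^*$ or the parent of $C$ touches $K$.}
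\end{equation}
From now on we assume $s\ge s_0$.

\begin{lemma}\label{lem:truncation}
For $u,v\in\dom\Lambda$, $w\in Z$, and $v_h\in X_h$ we have
\begin{align}
  |e(u,v)|&\le c\,2^{-s}\sum_Kh_K^\gamma\,
  \|\partial_tu\|_{\omega_K}\|\partial_tv\|_{\omega_K},\label{t1}\\
  e(w,w)&\le c\,4^{-s}h^2\,|w|_Q^2,\label{t2}\\
  e(v_h,v_h)&\le c\,2^{-s}\,a(v_h,v_h).\label{t3}
\end{align}
\end{lemma}

\begin{proof}
We assign to each inactive cell $C$ an element $K$ which it meets. By
\eqref{local1} and \eqref{scales}, the contribution of $C$ to $e(u,v)$ is
at most $c\,\tau_\ell\|\partial_tu\|_{C^*}\|\partial_tv\|_{C^*}$. The sets
$C^*$ of one level overlap at most three times, and they lie in $\omega_K$
by \eqref{inside}. The sum of $\tau_\ell$ over the levels with
$H_\ell<2^{-s}h_K$ is at most $c\,2^{-s}h_K^\gamma$. This proves
\eqref{t1}. Inactive cells have level $\ell>L+s$, so \eqref{local2} gives
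$e(w,w)\le c\sum_{\ell>L+s}H_\ell^2\,|w|_Q^2$, which is \eqref{t2}.

For \eqref{t3} let $K_x=\{t:(x,t)\in K\}$. On this interval $v_h(x,\cdot)$
is affine. Since $\dom\Lambda^{1/2}$ is continuously embedded in
$H^{1/2}(0,T;L^2(\Omega))$,
\[
  \sum_K\int_\Omega|K_x|^2\,\big|\partial_t(v_h|_K)\big|^2dx
  \le\int_\Omega\int_0^T\!\!\int_0^T
  \frac{|v_h(x,t)-v_h(x,t')|^2}{|t-t'|^2}\,dt\,dt'\,dx
  \le c\,a(v_h,v_h).
\]
On a prism, $|K_x|\simeq h_K^\gamma$ whenever $K_x$ is nonempty. On a
simplex, $\partial_tv_h$ is constant, and the ball in (M1) shows that
$h_K^\gamma|K|\le c\int_\Omega|K_x|^2dx$. In both cases
$\sum_Kh_K^\gamma\|\partial_tv_h\|_K^2\le c\,a(v_h,v_h)$, and \eqref{t3}
follows from \eqref{t1}.
\end{proof}

It remains to count the operations. On a cell $C=R\times I$ of level
$\ell$ we have
\begin{equation}\label{reference}
  b_C(\Pi_\ell u,\Pi_\ell v)=\sum_{R'\subset R}|R'|\,
  \big(\widehat A\,\underline u_{R'},\underline v_{R'}\big).
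\end{equation}
Here $R'$ runs through the spatial sets of level $\ell_x$, and the vector
$\underline u_{R'}$ contains the at most $24\cdot2^{\gamma(\ell_t-\ell)}$
Legendre coefficients of $\Pi_\ell u$ on $R'\times I^*$. By invariance
under translation and dilation of time, the \emph{reference matrix}
$\widehat A$ depends only on $\gamma$, on $\ell_t-\ell$, and on whether
$I$ is the first, the last, an interior, or the only interval of its
level. These matrices do not depend on $\Omega$, $T$, the mesh, or the
data. We regard them as tabulated, like the weights of a quadrature rule.
The mesh is given with its adjacency relations. An arithmetic operation,
including rounding, and the access to a cell by its integer index each
count as one operation.

\begin{lemma}\label{lem:cost}
The matrix of $a_h$ in the nodal basis of $X_h$ can be set up in factored
form, and applied to a vector, with at most $c\,2^{(2n+3\gamma)s}N$
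operations.
\end{lemma}

\begin{proof}
\emph{Number of active cells.} First let a cell $C$ of level $\ell$ meet
an element with $h_K\le H_\ell$. Let $U_C$ be the set of points of $Q$
within distance $H_\ell$ of $C$. As $\Omega$ is Lipschitz,
$H_\ell^{n+\gamma}\le c\,|U_C|$. By Lemma~\ref{lem:geometry}, every element
$K'$ which intersects $U_C$ satisfies $h_{K'}\le c\,H_\ell$. Hence
\[
  1\le c\sum_{K'\cap U_C\ne\emptyset}(h_{K'}/H_\ell)^{n+\gamma}.
\]
We sum this over all such cells. A fixed $K'$ occurs only on levels with
$h_{K'}\le c\,H_\ell$, and for a bounded number of cells on each of them.
The geometric series shows that there are at most $cN$ such cells. Any
other active cell meets an element with $H_\ell<h_K\le2^sH_\ell$, and each
element accounts for at most $c\,2^{(n+\gamma)s}$ of them. So there are at
most $c\,2^{(n+\gamma)s}N$ active cells.

\emph{Setup.} For each $K$ we list the cells meeting $K$ on the finest
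level with $h_K\le2^sH_\ell$, and we add their ancestors until a cell is
reached which is already listed. This yields all active cells, each with
one element that it meets. To each active cell $R\times I$ we add the
cells $R\times I'$ of the same level with $I'\subset I^*$. Then we add all
descendants of these cells for $s$ generations. The resulting set
$\mathcal{C}$ is closed under taking parents, each of its cells has either
all or none of its children in $\mathcal{C}$, and
$\#\mathcal{C}\le c\,4^{(n+\gamma)s}N$.

The leaves of $\mathcal{C}$ are inactive. Each of them descends from an
active cell with an inactive child. By \eqref{inside}, all elements
meeting this active cell touch one common element. Their number is
therefore bounded, and they are found from the stored element by a local
search. The intersection of an element and a leaf is, up to a null set, a
convex polytope with a bounded number of facets. So polynomials of bounded
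degree are integrated over it with $\mathcal{O}(1)$ operations.

\emph{Moments.} The moments of $v_h$ on a cell $R\times I$ are the
integrals of $v_h$ against the eight Legendre polynomials on $I$ of degree
at most $7$. On a leaf they are linear combinations of a bounded number of
nodal values. The moments of a parent are linear combinations of those of
its children. Thus $\mathcal{O}(\#\mathcal{C})$ operations give all
moments. The same sweep, applied to the constant function, gives the
volumes $|R|$.

For an active cell of level $\ell\ge L$ we have $\ell_t=\ell_x=\ell+s$,
and these moments determine the vectors in \eqref{reference}. For $\ell<L$
we have $\ell_t\le\ell_x=L+s$. Here the vectors are obtained from the
cells of level $L+s$ by successively merging intervals in time only. For
all these levels together this takes $\mathcal{O}(2^{(n+\gamma)(L+s)})$
operations. Note that $2^{(n+\gamma)L}\le cN$, since
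$|Q|\le cNh^{n+\gamma}$.

\emph{Local products.} For $\ell\ge L$ the multiplications by
$\widehat A$ cost $\mathcal{O}(2^{ns}4^{\gamma s})$ operations per active
cell. For the levels $\ell<L$ their total cost is at most
\[
  c\sum_{\ell<L}2^{n(L+s)}\,2^{\gamma\ell}\,
  4^{\gamma s}\,2^{\gamma(L-\ell)/2}
  \le c\,2^{(n+2\gamma)s}\,2^{(n+\gamma)L}
  \le c\,2^{(n+2\gamma)s}N .
\]
The matrix-vector product is completed by the transposed moment
computation, which has the same cost as the moment computation itself.
\end{proof}

The preceding lemmas combine to the main result of this section.

\begin{theorem}\label{thm:eval}
Assume {\rm(M1)}, {\rm(M2)}, and $s\ge s_0$. Given the reference matrices,
the symmetric positive semi-definite form \eqref{ah} is set up and applied
on $X_h$ with at most $c\,2^{(2n+3\gamma)s}N$ operations. For all
$u_h,v_h\in X_h$, $w\in Z$, and $w_h=I_hw$ it satisfies
\begin{align}
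  |(a-a_h)(u_h,v_h)|&\le c\,2^{-s}\,\|u_h\|_D\|v_h\|_D,\label{e1}\\
  |(a-a_h)(w_h,v_h)|&\le c\,2^{-s}\,
  \big[\,|w|_Q\|v_h\|+\|w-w_h\|_D\|v_h\|_D\big],\label{e2}\\
  |(a-a_h)(w_h,v_h)|&\le c\,2^{-s}\,h\,|w|_Q\|v_h\|_D .\label{e3}
\end{align}
\end{theorem}

\begin{proof}
The cost is that of Lemma~\ref{lem:cost}. Since $a-a_h=(a-a_\infty)+e$,
\eqref{e1} follows from \eqref{p1}, \eqref{t3}, and the Cauchy--Schwarz
inequality for $e$.

For the other two estimates we write $w_h=w-(w-w_h)$ in $a-a_\infty$. We
apply \eqref{p1} to $w-w_h$, and \eqref{p2} or \eqref{p3} to $w$. In view
of \eqref{global}, this gives the asserted bounds for $a-a_\infty$. Next,
\eqref{t1} and \eqref{inverse} yield
\[
  |e(w_h,v_h)|\le c\,2^{-s}\|\partial_tw_h\|\,\|v_h\|
  \le c\,2^{-s}|w|_Q\|v_h\|,
\]
which proves \eqref{e2}. By \eqref{t1} and \eqref{interpolation} we also
have $e(w-w_h,w-w_h)\le c\,2^{-s}h^{4-\gamma}|w|_Q^2$. With \eqref{t2}
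this shows $e(w_h,w_h)\le c\,2^{-s}h^2|w|_Q^2$. Now \eqref{t3} and the
Cauchy--Schwarz inequality give \eqref{e3}.
\end{proof}

\section{Solution in linear complexity}\label{sec:solver}
Let $k_h$ be the form $k$ with $a$ replaced by $a_h$. By \eqref{e1} we can
enlarge the constant $s_0$ such that, for all $s\ge s_0$ and $\varrho>0$,
\begin{equation}\label{equivalence}
  \tfrac12\,\|v_h\|_\varrho^2\le k_h(v_h,v_h)\le\tfrac32\,\|v_h\|_\varrho^2
  \quad\text{for all }v_h\in X_h .
\end{equation}
Let $\widetilde u_h\in\Xadh$ be the unique solution of \eqref{VIh} with
$k_h$ in place of $k$.

\begin{lemma}\label{lem:strang}
For all $\varrho>0$ and $\ub\in L^2(Q)$,
\begin{equation}\label{strang}
  \|\widetilde u_h-u_{\varrho,h}\|_\varrho\le c\,2^{-s}E(\ub).
\end{equation}
If $u_\pm=\pm\infty$ and $u_\varrho\in Z$, then also
\begin{equation}\label{fixed}
  \|u_\varrho-\widetilde u_h\|_\varrho
  \le c\,h\,(h+\varrho^{1/2})\,|u_\varrho|_Q .
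\end{equation}
\end{lemma}

\begin{proof}
Let $v=\widetilde u_h-u_{\varrho,h}$. The two variational inequalities
give $k_h(\widetilde u_h,v)\le\langle\ub,v\rangle\le k(u_{\varrho,h},v)$.
With \eqref{equivalence} we obtain, for any $w\in Z\cap\Xad$,
\begin{equation}\label{strang0}
  \tfrac12\,\|v\|_\varrho^2\le(k-k_h)(u_{\varrho,h},v)
  =\varrho\,(a-a_h)(u_{\varrho,h}-w_h,v)+\varrho\,(a-a_h)(w_h,v).
\end{equation}
By \eqref{e1} and \eqref{e2},
\[
  \|v\|_\varrho\le c\,2^{-s}\Big[\|u_{\varrho,h}-w_h\|_\varrho
  +\varrho\,|w|_Q+\|w-w_h\|_\varrho\Big].
\]
Now \eqref{supercl} and \eqref{global} give \eqref{strang}. For
\eqref{fixed} we take $w=u_\varrho$. By C\'ea's lemma and \eqref{global},
both $\|w-u_{\varrho,h}\|_\varrho$ and $\|w-w_h\|_\varrho$ are bounded by
the right-hand side of \eqref{fixed}. The same bound for $\|v\|_\varrho$
follows when we use \eqref{e1} and \eqref{e3} in \eqref{strang0}.
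\end{proof}

Thus, for fixed $\varrho$ and $s$, and under the assumptions of
\eqref{fixed}, the control $B\widetilde u_h$ converges to the optimal
control $Bu_\varrho$ with first order in the control norm. We now turn to
the regime of \eqref{old}, where the regularization is tied to the mesh.

\begin{theorem}\label{thm:main}
Assume {\rm(M1)} and {\rm(M2)} with $\gamma\in\{1,2\}$. Let
$\ub\in L^2(Q)$, $0<\varrho\le c_\varrho h_{\min}^2$, and $0<\eta<1$.
Given the element load vectors of $\ub$ and the reference matrices, a
state $u_h^*\in\Xadh$ with
\begin{equation}\label{main}
  \|u_h^*-u_{\varrho,h}\|_\varrho\le\eta\,E(\ub),\qquad
  \|u_h^*-\ub\|\le c\,E(\ub)
\end{equation}
can be computed with at most
$c\,\eta^{-(2n+3\gamma)}\log(2/\eta)\,N$ operations, including the setup.
In particular, if $\ub\in Z\cap\Xad$, then
\begin{equation}\label{mainlocal}
  \|u_h^*-\ub\|^2\le c\sum_Kh_K^4\,|\ub|_K^2 .
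\end{equation}
The constants may also depend on $c_\varrho$.
\end{theorem}

\begin{proof}
By \eqref{inverse} and the assumption on $\varrho$,
\[
  \varrho\,\|v_h\|_D^2
  \le\varrho\,\big[\|\partial_tv_h\|\,\|v_h\|+\|\nabla_xv_h\|^2\big]
  \le c\,\|v_h\|^2 .
\]
So $\|\cdot\|_\varrho$ and $\|\cdot\|$ are equivalent on $X_h$. Let $K_h$
be the matrix of $k_h$, and let $M_h$ be the diagonal matrix with the
entries $\int_Q\varphi_z$. By \eqref{equivalence} and the elementwise
equivalence of the mass matrix with its lumped version, there are
constants $0<\alpha_1<\alpha_2$, independent of $s$, with
$\alpha_1M_h\le K_h\le\alpha_2M_h$. With the load vector $\underline f$ we
consider the projected Richardson iteration
\[
  \underline u^{j+1}=\mathrm{Proj}\Big(\underline u^j
  -\alpha_2^{-1}M_h^{-1}(K_h\underline u^j-\underline f)\Big),
\]
where $\mathrm{Proj}$ truncates each component to $[u_-,u_+]$. As $M_h$ is
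diagonal, $\mathrm{Proj}$ is the metric projection onto the feasible set
in the norm induced by $M_h$. Hence the iteration is a contraction in this
norm, with factor $1-\alpha_1/\alpha_2$, and its fixed point is
$\widetilde u_h$.

The initial guess is a projection of Scott--Zhang type \cite{ScZh}. For
each node $z$ outside $\overline{\Sigma\cup\Sigma_0}$ we choose an element
containing $z$. We project $\ub$ in $L^2$ onto the shape functions of this
element, and we take the value at $z$. This defines a linear projection
$Q_h:L^2(Q)\to X_h$ with $\|Q_hv\|\le c\,\|v\|$, and $u_h^0=Q_h\ub$ is
obtained from the element load vectors with $\mathcal{O}(N)$ operations.
By \eqref{upper} and \eqref{strang},
\[
  \|u_h^0-\widetilde u_h\|=\|Q_h(\ub-\widetilde u_h)\|
  \le c\,\|\ub-\widetilde u_h\|\le c\,E(\ub).
\]
After $\mathcal{O}(s)$ steps we therefore have a feasible iterate $u_h^*$
with $\|u_h^*-\widetilde u_h\|_\varrho\le2^{-s}E(\ub)$. With
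\eqref{strang} this gives
$\|u_h^*-u_{\varrho,h}\|_\varrho\le c_2\,2^{-s}E(\ub)$ for a constant
$c_2$. We choose the smallest $s\ge s_0$ with $c_2\,2^{-s}\le\eta$. Then
\eqref{main} follows with \eqref{upper}, and the operation count follows
from Theorem~\ref{thm:eval}. The choice $w=\ub$ in \eqref{E} gives
\eqref{mainlocal}.
\end{proof}

The initial guess already has a tracking error of order $E(\ub)$. What the
evaluation of $\HT$ provides is the first estimate in \eqref{main}: the
solution of the given control problem, and hence its control, is
reproduced up to an arbitrarily small fraction of $E(\ub)$. Under the
assumptions of \eqref{lower}, this is a fraction of the actual error.

\begin{corollary}
Let $\gamma=2$, let $\Omega$ be convex, and $u_\pm=\pm\infty$. Assume that
the mesh is quasi-uniform, and $\varrho\simeq h^2$. Then, for every
$\ub\in L^2(Q)$, the state of Theorem~\ref{thm:main} satisfies
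\[
  \|u_h^*-u_{\varrho,h}\|_\varrho\le c\,\eta\,\|u_{\varrho,h}-\ub\|,
\]
where $c$ also depends on the constants in these assumptions.
\end{corollary}

\section{An example with discontinuous targets}\label{sec:example}
For a piecewise smooth target with a jump, the estimates of \cite{LRS} on
uniform isotropic meshes give any order below $h^{1/2}$, that is, any rate
below $N^{-1/(2n+2)}$. Local refinement leads to a better rate.

Let $\gamma=1$, and let $\Gamma\subset\overline Q$ be a closed set
containing $\partial Q$, whose $\rho$-neighborhood has measure at most
$c_\Gamma\rho$ for $0<\rho\le1$. An example is a finite union of compact
Lipschitz hypersurfaces, which may move in time. We assume that
$u_-\le\ub\le u_+$, that $\ub\in C^2(Q\setminus\Gamma)$, and that $\ub$
and its derivatives up to order two are bounded there.

\begin{corollary}
Let $0<\delta<1$ and $\varrho=\delta^2$. Assume that the mesh satisfies
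{\rm(M1)}, {\rm(M2)}, and
$h_K\simeq\min\{\delta^{1/4},\delta+\dist(K,\Gamma)\}$. Then, for fixed
$\eta$, the state of Theorem~\ref{thm:main} is computed with
$\mathcal{O}(N)$ operations, and
\[
  \|u_h^*-\ub\|\le c\,\delta^{1/2}\le c\,N^{-1/(2n)} .
\]
The constants also depend on $c_\Gamma$, on the bounds for $\ub$, and on
the constants in the condition on $h_K$.
\end{corollary}

\begin{proof}
Let $g(y)=\min\{\delta^{1/4},\delta+\dist(y,\Gamma)\}$. Then
$h_K\simeq g$ on $K$, so $\varrho\le c\,h_{\min}^2$, and
\[
  N\le c\int_Qg^{-(n+1)}\le c\,\big(\delta^{-(n+1)/4}+\delta^{-n}\big)
  \le c\,\delta^{-n}.
\]
Choose a smooth function $0\le\chi\le1$ which is zero for
$\dist(y,\Gamma)<\delta$ and one for $\dist(y,\Gamma)>3\delta$, with
$|\nabla_{x,t}^j\chi|\le c\,\delta^{-j}$ for $j=1,2$. Then
$w=\chi\ub\in Z\cap\Xad$, and $\|\ub-w\|^2\le c\,\delta$. The product
$g^4|\nabla_{x,t}^2w|^2$ is bounded by $c$ in the $3\delta$-neighborhood
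of $\Gamma$, and by $c\,\delta$ elsewhere. Hence
$|w|_{h,\varrho}^2\le c\,\delta$, and $E(\ub)\le c\,\delta^{1/2}$. The
assertion now follows from \eqref{main}.
\end{proof}

\section{Conclusions}
The regularization by the modified Hilbert transformation does not need a
product mesh. On conforming meshes which are shape regular in the
isotropic or in the parabolic scaling, its bilinear form can be applied to
any fixed accuracy in linear complexity. For
$\varrho\lesssim h_{\min}^2$ this gives a solver of linear complexity,
also with constant bounds on the state, and the error estimate of
\cite{LRS} holds with the local mesh sizes in place of the global one.

Some questions remain. For $\varrho\gg h_{\min}^2$, Theorems~\ref{thm:error}
and~\ref{thm:eval} and Lemma~\ref{lem:strang} still apply, but a solver of
linear complexity needs a preconditioner, which is not provided here. The
consistency estimate \eqref{e3} involves the maximal mesh size, so it does
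not reflect local refinement when $\varrho$ is fixed. Finally, we have not
tried to minimize the power of $1/\eta$ in Theorem~\ref{thm:main}, and the
method has not been tested numerically.

\end{document}
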